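# When Static Packet Drops Give the Freshest Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A source without storage receives Poisson updates and sends them to a destination. The transfer times are IID and positive, with finite second moment. When an update arrives during a transfer, one of the two packets must be dropped. Kavitha, Altman and Saha gave sufficient conditions for always dropping the old packet (DOP), or always the new packet (DNP), to minimize the average age of information among stationary policies that choose one of these schemes after each delivery.

We give necessary and sufficient conditions, both in that class and among all causal policies. More generally, we determine when a rule that uses only the elapsed transfer time is optimal among all causal policies. If drops are free and the transfer time has no atoms, DOP and DNP are the only such rules that can be optimal. For policies that choose a scheme after each delivery, we find the optimal policy and the supremum of its relative saving over the better static scheme. This constant lies between 2.82% and 2.94%.

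## 1 Introduction

The age of information (AoI) is the time since the newest packet available at a destination was generated [2]. Its time average, the AAoI, measures how well a source keeps the destination up to date. If the source cannot store packets, every arrival during a transfer forces a choice. The new packet is fresher, but the old one may be closer to delivery.

Kavitha, Altman and Saha [1] study this choice for Poisson arrivals. Their stationary Markov randomized (SMR) policies observe the age after each delivery, and then use DOP or DNP until the next delivery. Their main result [1, Theorem 3] gives one sufficient condition for DOP, and another for DNP, to be optimal in this class. The remaining cases are left open, with numerical evidence that one of the static schemes is nearly optimal.

Other work allows decisions during a transfer. In [3] preemption is shown to be optimal for exponential transfer times. Policies with several thresholds are studied in [4, 10]. In [5] time is slotted and packets are generated at will, and the authors obtain a sufficient condition and a separate necessary condition for always preempting to be optimal. Our condition (11) is a Poisson counterpart of their sufficient condition.

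For the present model, the AAoI is computed in [6] when the old packet is dropped with a fixed probability, and in [7, 8] when this probability depends on the elapsed transfer time. The closest work is that of Li, İnce and Uysal [9]. They derive optimality equations over all causal policies, allowing nonlinear age penalties and action costs. They ask when rules that ignore the AoI are optimal, prove that a timeout is optimal for exponential transfer times, and find numerically that the AoI matters for other distributions.

We answer this question for the AAoI under Poisson arrivals, for every positive transfer time with finite second moment. We also settle the cases left open in [1].

- **All causal policies.** Theorem 3 is an explicit necessary and sufficient condition for any rule based on the elapsed transfer time to be optimal. Theorem 4 specializes it to DOP and DNP, and shows that no other such rule is optimal when the transfer time has no atoms. Theorem 5 treats action costs.
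- **The policies of [1].** Theorem 1 gives the optimal policy and the exact regions where DOP and DNP are optimal. Theorem 2 gives the sharp bound on the saving over the better of the two.

When a rule is not optimal we exhibit a strictly better policy, but we do not compute the optimal causal policy in that case. We use the standard methods of relative values and policy improvement [11]. The main new step is the strict inequality in Lemma 2(b).

Section 2 describes the system. Section 3 considers decisions at deliveries, and Section 4 considers decisions at every arrival. Proofs are in Appendix A.

**Notation.** $T$ is a typical transfer time and $\bar F(b)=P(T>b)$. Its essential infimum and supremum are $t_0$ and $t_1\le\infty$. The variable $\xi$ is exponential with rate $\lambda$ and independent of $T$. Integrals without limits are over $(0,\infty)$.

## 2 System with losses

Packets arrive as a Poisson process of rate $\lambda$. Transfer times are IID and independent of the arrivals. Throughout,
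$$P(T>0)=1,\qquad E[T^2]<\infty .$$
A packet that finds the source idle is accepted, and its transfer starts at once. Otherwise the old or the new packet is dropped for good. A transfer time is revealed only when the transfer ends.

The age $G(t)$ grows at unit rate, and at a delivery it falls to the transfer time of the delivered packet. The source starts idle with $G(0)=g_0\ge t_0$, so $G(t)\ge t_0$ always. The AAoI of a policy $\pi$ is
$$\bar a(\pi)=\limsup_{t\to\infty}\frac1t\,E\int_0^tG(s)\,ds .$$
For SMR policies this equals the almost sure limit used in [1], by the renewal reward theorem.

We consider three classes of policies.

- A *causal policy* may base each decision on the whole observed history and on fresh independent coin tosses.
- A *cycle policy* is a causal policy that selects DOP or DNP at time 0 and at each delivery, and follows it until the next delivery. SMR policies are cycle policies.
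- A *rule* is a measurable map $\varphi:(0,\infty)\to[0,1]$. At an arrival it drops the old packet with probability $\varphi(b)$, where $b$ is the elapsed transfer time. We identify rules that agree almost everywhere (a.e.) on $(0,t_1)$. DOP is $\varphi\equiv1$ and DNP is $\varphi\equiv0$.

### 2.1 The static schemes

We recall the following from [1, Section 2], with $j=n$ for DNP and $j=o$ for DOP. Let $\gamma=E[e^{-\lambda T}]$. A cycle between deliveries under scheme $j$ is independent of the past. Its length $Y_j$ has finite second moment and mean $d_j$, where
$$d_n=\frac1\lambda+E[T],\qquad d_o=\frac1{\lambda\gamma}.$$
The age $T^{(j)}$ at its end is distributed as $T$ for $j=n$, and as $T$ given $T\le\xi$ for $j=o$. The AAoI of scheme $j$ is
$$\bar a_j=E[T^{(j)}]+\frac{E[Y_j^2]}{2d_j}. \tag{1}$$
Explicitly, $\bar a_o=d_o$ and $\bar a_n=d_n+\kappa_n$, where $\kappa_n:=E[T^2]/(2d_n)$.

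### 2.2 Attempts and long run averages

Let $s_1<s_2<\cdots$ be the times at which packets are accepted, and put $u_k=G(s_k)$. *Attempt* $k$ is the interval from $s_k$ to $s_{k+1}$. It *succeeds* if its packet is delivered.

Let $T_k$ be the transfer time of this packet, and let $\xi_k$ be the wait from $s_k+T_k$ to the next arrival. Under any causal policy, $s_{k+1}-s_k\le T_k+\xi_k$. Given the past, the attempt succeeds with probability at least $\gamma$, because it succeeds if nothing arrives during the transfer.

**Lemma 1.** *Let $\tau_1<\tau_2<\cdots$ be either the times $s_k$ under a causal policy, or time 0 and the delivery times under a cycle policy. Let $\mathcal F_k$ be the history at $\tau_k$, including the decision taken there. For a constant $a$ and a Lipschitz function $h$, put*
$$A_k=E\Big[\int_{\tau_k}^{\tau_{k+1}}(G(s)-a)\,ds+h(G(\tau_{k+1}))-h(G(\tau_k))\;\Big|\;\mathcal F_k\Big].$$
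*Then*
$$E\int_0^tG(s)\,ds=at+E\sum_{k:\,\tau_k\le t}A_k+o(t).$$

## 3 Controlled drops: decisions at deliveries

### 3.1 Optimal threshold

Let $\bar a_{\rm cyc}$ be the infimum of the AAoI over cycle policies, and let $\delta=d_o-d_n$. For $\delta>0$ and real $\theta$, define
$$\Lambda_n(\theta)=\bar a_n-\frac{\delta}{d_n}E[(\theta-T)^+],\qquad 
\Lambda_o(\theta)=\bar a_o-\lambda\delta\,E[e^{-\lambda T}(T-\theta)^+].$$
The first function is nonincreasing and the second is nondecreasing. The difference $\Lambda_n-\Lambda_o$ is continuous and decreases strictly from $+\infty$ to $-\infty$. Let $\theta^*$ be its unique zero.

**Theorem 1.** *If $\delta\le0$, then $\bar a_{\rm cyc}=\bar a_o$. If $\delta>0$, then*
$$\bar a_{\rm cyc}=\Lambda_n(\theta^*)=\Lambda_o(\theta^*),$$
*and this value is attained by selecting DOP when the age at the start of the cycle is below $\theta^*$, and DNP otherwise. Among cycle policies, and also among SMR policies:*

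*(a) DOP is optimal if and only if $\delta\le0$ or $\delta\,(t_1+1/\lambda)\le E[T^2]/2$.*

*(b) DNP is optimal if and only if $\delta\,\big(1-\lambda E[(T-t_0)e^{-\lambda T}]\big)\ge\kappa_n$.*

The sufficient conditions of [1, Theorem 3] are (a) with $t_1$ replaced by $\infty$, and (b) with $t_0$ replaced by $0$. For unbounded $T$, DOP is never exactly optimal when $\delta>0$. This includes the Erlang example of [1], although the saving may be too small to show in a plot.

### 3.2 The static schemes are within 3% of optimal

The relative saving of the best cycle policy is
$$\varepsilon(\lambda,T)=1-\frac{\bar a_{\rm cyc}}{\min\{\bar a_o,\bar a_n\}}.$$
For $v>0$ and $0<w\le m$, define
$$\Phi=\frac{ve^{w}+we^{-v}}{v+w},\qquad M=\frac{1+m}{v}+\frac{e^{m+v}}{w},\qquad 
f(m,v,w)=\frac{1-(1+m)e^{-m}\Phi}{M}.$$

**Theorem 2.** *The supremum of $\varepsilon(\lambda,T)$, over all $\lambda>0$ and all positive $T$ with finite second moment, equals $\varepsilon^*:=\max f$. Moreover,*
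$$0.0282<\varepsilon^*<0.0294 .$$

This proves the near optimality observed in [1]. Section 4.4 shows that it is a feature of cycle policies only.

## 4 Controlled drops: decisions at every arrival

In this section, *optimal* means optimal among all causal policies.

### 4.1 Transitions

For a rule $\psi$, let $K_\psi(b)=\exp(-\lambda\int_0^b\psi)$ and $S_\psi=\bar FK_\psi$. Thus $S_\psi(b)$ is the probability that a packet is still in transfer $b$ time units after its acceptance. Define
$$p_\psi=1-\lambda\int\psi S_\psi,\qquad 
\ell_\psi=\frac1\lambda+\int(1-\psi)S_\psi,\qquad 
q_\psi=\int b\,(1-\psi(b))S_\psi(b)\,db. \tag{2}$$

During one attempt, every causal policy acts like a rule. (A related reduction is used in [9] for sources that generate packets at will.) To see this, let $\sigma_k\le\infty$ be the elapsed time at which the policy would drop packet $k$ if its transfer never ended. Given $\mathcal F_k$, it depends only on later arrivals and coin tosses, so it is independent of $T_k$.

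Drops occur only at arrivals. Hence $K(b)=P(\sigma_k>b\mid\mathcal F_k)$ satisfies $K(0)=1$ and
$$e^{-\lambda s}K(b)\le K(b+s)\le K(b).$$
So $-\ln K$ is nondecreasing and $\lambda$-Lipschitz, and $K=K_{\psi_k}$ for a rule $\psi_k$ determined by $\mathcal F_k$.

Consider an attempt that starts at age $u$ and uses rule $\psi$, with drop time $\sigma$. It succeeds when $T<\sigma$, which has probability $p_\psi$. Its mean length is $\int S_\psi+p_\psi/\lambda=\ell_\psi$. A success reduces the age by $u$, so the age $u'$ at the start of the next attempt satisfies
$$E[u'-u]=\ell_\psi-up_\psi. \tag{3}$$

The area under $G$ during the attempt is
$$I=u(T\wedge\sigma)+\tfrac12(T\wedge\sigma)^2+1_{\{T<\sigma\}}\big(T\xi+\tfrac12\xi^2\big).$$
We have $E[T\wedge\sigma]=\ell_\psi-p_\psi/\lambda$ and
$$\tfrac12E[(T\wedge\sigma)^2]=\int bS_\psi(b)\,db=q_\psi+E[\sigma;\sigma<T]/\lambda .$$
Therefore
$$E[I]=u\ell_\psi+q_\psi+(\ell_\psi-up_\psi)/\lambda. \tag{4}$$

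### 4.2 Analysis

Fix a rule $\varphi$, and put $d=\ell_\varphi/p_\varphi$ and $\kappa=q_\varphi/\ell_\varphi$. Apply Lemma 1 to the attempts, with $a=d+\kappa$ and $h(u)=(d-1/\lambda)u$. By (3) and (4), every causal policy satisfies
$$E\int_0^tG(s)\,ds=(d+\kappa)t+E\sum_{k:\,s_k\le t}A(u_k,\psi_k)+o(t), \tag{5}$$
where
$$A(u,\psi)=u(\ell_\psi-d\,p_\psi)+q_\psi-\kappa\ell_\psi .$$
Since $A(u,\varphi)=0$, we obtain a compact expression for the AAoI computed in [7, 8]:
$$\bar a(\varphi)=\frac{\ell_\varphi}{p_\varphi}+\frac{q_\varphi}{\ell_\varphi}. \tag{6}$$

To find the sign of $A$, define for $0<b<t_1$
$$p(b)=1-\frac{\lambda}{S_\varphi(b)}\int_b^\infty\varphi S_\varphi,\qquad
\ell(b)=\frac1\lambda+\frac1{S_\varphi(b)}\int_b^\infty(1-\varphi)S_\varphi,$$
$$q(b)=\frac b\lambda+\frac1{S_\varphi(b)}\int_b^\infty s\,(1-\varphi(s))S_\varphi(s)\,ds,$$
and put
$$D_1(b)=\ell(b)-d\,p(b),\qquad D_2(b)=q(b)-\kappa\ell(b),\qquad D(u,b)=uD_1(b)+D_2(b).$$

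**Lemma 2.** *(a) For every rule $\psi$ and each $z\in\{p,\ell,q\}$,*
$$z_\psi-z_\varphi=\lambda\int_0^{t_1}(\varphi-\psi)(b)\,S_\psi(b)\,z(b)\,db, \tag{7}$$
*where the integral is understood as a limit at $t_1$. Consequently,*
$$A(u,\psi)=\lambda\int_0^{t_1}(\varphi-\psi)(b)\,S_\psi(b)\,D(u,b)\,db. \tag{8}$$

*(b) $D_2(b)>0$ for all $0<b<t_1$.*

By (8), $D(u,b)$ is the extra cost of keeping the old packet at elapsed time $b$, when the current age is $u+b$ and $\varphi$ is followed afterwards.

**Proposition 1.** *The rule $\varphi$ is optimal if and only if, for a.e. $b\in(0,t_1)$ and all $u\ge t_0$,*
$$D(u,b)>0\ \Rightarrow\ \varphi(b)=1,\qquad D(u,b)<0\ \Rightarrow\ \varphi(b)=0. \tag{9}$$
*If this condition fails, the policy that drops the old packet exactly when $D(G-b,b)>0$, with $G$ the current age, has strictly smaller AAoI than $\varphi$.*

### 4.3 Optimal rules

The positivity of $D_2$ removes randomization and the variable $u$ from this test.

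**Theorem 3.** *A rule $\varphi$ is optimal among all causal policies if and only if, for a.e. $b\in(0,t_1)$,*
$$\big[\varphi(b)=1\text{ and }D_1(b)\ge0\big]\quad\text{or}\quad
\big[\varphi(b)=0\text{ and }t_0D_1(b)+D_2(b)\le0\big]. \tag{10}$$

The two inequalities in (10) cannot hold together. An optimal rule can therefore switch between keeping and dropping only where $D_1$ or $D_2$ jumps. This leads to the main result. Put
$$\gamma(b)=E[e^{-\lambda(T-b)}\mid T>b],\qquad r(b)=E[T-b\mid T>b].$$

**Theorem 4.** *Among all causal policies:*

*(a) DOP is optimal if and only if*
$$\gamma(b)\le\gamma\quad\text{for all }0<b<t_1. \tag{11}$$

*(b) DNP is optimal if and only if, for all $0<b<t_1$,*
$$\frac b\lambda+\frac12E[T^2-b^2\mid T>b]\le\kappa_n\Big(\frac1\lambda+r(b)\Big)+t_0\big(E[T]-r(b)\big). \tag{12}$$
*This requires $t_0>0$ and $t_1<\infty$.*

*(c) Suppose that $T$ has no atom in $(0,t_1)$, or that $t_0=0$. Then no rule other than DOP and DNP is optimal. If (11) and (12) both fail as well, then*
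$$\inf_{\pi\ \rm causal}\bar a(\pi)<\min_{\varphi\ \rm rule}\bar a(\varphi).$$

When (11) fails, Proposition 1 gives a simple improvement on DOP: keep the old packet whenever $(G-b)\gamma(b)\ge G\gamma$.

### 4.4 Examples

**Table 1.** Rules that are optimal among all causal policies.

| Distribution of $T$ | Optimal rule |
|---|---|
| Exponential, hyperexponential | DOP, for every $\lambda$ |
| Gamma or Weibull, shape $\le1$ | DOP, for every $\lambda$ |
| Gamma or Weibull, shape $>1$; log-normal | None, for any $\lambda$ |
| Uniform on $(0,c)$ | None, for any $\lambda$ |
| Constant $c$ | DNP if $\lambda c\ge\sqrt2$, otherwise none |

In the first two rows the hazard rate is nonincreasing, which gives (11). In the third row $P(T\le b)=o(b)$ as $b\downarrow0$, so for small $b$
$$\gamma(b)\ge e^{\lambda b}\big(\gamma-P(T\le b)\big)>\gamma .$$
In the last two rows (11) fails because $\gamma(b)\to1$ as $b\uparrow c$. DNP is excluded in the third and fourth rows by $t_0=0$. For $T\equiv c$, condition (12) reads $1/\lambda+\kappa_n-b/2\le c$. This holds on all of $(0,c)$ exactly when $\lambda c\ge\sqrt2$.

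*An atom can make a timeout optimal.* Let $\lambda=2$. With equal probabilities, let $T$ be $1$, or $1$ plus an exponential variable of mean 4. For $\varphi(b)=1_{\{b\ge1\}}$ we find $\ell_\varphi=3/2$, $p_\varphi=5/9$ and $q_\varphi=1/2$. Then $D_1(b)=1/5$ for $b\ge1$, and $t_0D_1(b)+D_2(b)=-b/6-b^2/2$ for $b<1$. By Theorem 3 this rule is optimal, so the hypothesis of Theorem 4(c) cannot be omitted.

*Both static schemes can be arbitrarily far from optimal.* For $L\ge2$, let $\lambda=L$, and let $T$ equal $L^2$ with probability $1/L$ and $1$ otherwise. Then $\bar a_n\ge L$ and $\bar a_o\ge e^L/L$. The rule $1_{\{b\ge1\}}$ has $\ell_\varphi=1+1/L$, $p_\varphi\ge1-1/L$ and $q_\varphi=1/2$. By (6) its AAoI is at most $7/2$.

### 4.5 Costly drops

As in [9], suppose that accepting a packet at an idle source costs $c_s\ge0$, and replacing a packet costs $c_p\ge0$. The objective is now the upper limit of $1/t$ times the expected sum of $\int_0^tG$ and the costs paid by time $t$. Put $C_\psi=c_sp_\psi+c_p(1-p_\psi)$ and
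$$\tilde D_2(b)=D_2(b)+(c_s-c_p)\,p(b)-C_\varphi\,\ell(b)/\ell_\varphi .$$

**Theorem 5.** *(a) A rule $\varphi$ is optimal for this objective if and only if it passes the test of Proposition 1 with $D(u,b)$ replaced by $uD_1(b)+\tilde D_2(b)$.*

*(b) Suppose that $T$ has a density, with hazard rate $\nu$, and that $\{b\in(0,t_1):\nu(b)=c\}$ has Lebesgue measure zero for every $c>0$. For fixed $\lambda$, the pairs $(c_s,c_p)$ for which some rule other than DOP and DNP is optimal are contained in one straight line, which misses the origin.*

Part (b) covers the uniform and log-normal distributions, and all gamma, Weibull and hyperexponential distributions other than the exponential. For these, the optimal timeouts found in [9] for exponential transfers have no nonstatic counterpart at almost any pair of costs.

## 5 Conclusions

For a single Poisson source without storage, and positive transfer times with finite second moment, the optimality of each static scheme is decided by an explicit condition. Switching between the two schemes at deliveries saves less than 3% of the AAoI. Deciding at every arrival can reduce it by an arbitrarily large factor. When drops are free and the transfer time has no atoms, either a static scheme is optimal or some policy that observes the AoI beats every rule based on the elapsed transfer time alone.

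## Appendix A: Proofs

**Proof of Lemma 1.** We first bound the age under any causal policy. For a successful attempt, $u_k$ is the difference between the generation times of its packet and the previously delivered one. These differences telescope, so their sum over successful attempts with $s_k\le t$ is at most $g_0+t$. Hence
$$\gamma\,E\sum_{k:\,s_k\le t}u_k\le g_0+t.$$
The conditional mean area in attempt $k$ is at most $d_nu_k+E[(T+\xi)^2]/2$, and on average at most $\lambda t$ attempts start by time $t$. Thus $E\int_0^tG=O(t)$. Since $G$ has unit slope and only downward jumps, $G(t)^2\le g_0^2+2\int_0^tG$. So $E[G(t)^2]=O(t)$.

Let $N$ be the first index with $\tau_N>t$, and put $W=\tau_N-t$. In both settings, $\tau_{k+1}-\tau_k$ given $\mathcal F_k$ is stochastically dominated by a fixed square integrable variable $Y$. For every $c>0$,
$$E[W^2]\le c^2+E[\tau_1^2]+(\lambda t+1)\,E[Y^2;Y>c].$$
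Therefore $E[W^2]=o(t)$. By the Cauchy–Schwarz inequality,
$$E\int_t^{\tau_N}G\le E\big[G(t)W+W^2/2\big]=o(t),\qquad E[G(\tau_N)]\le E[G(t)+W]=o(t).$$

The event $\{k<N\}=\{\tau_k\le t\}$ belongs to $\mathcal F_k$. Also $E[N]<\infty$ and $G(\tau_k)\le g_0+t$ for $k<N$, so we may exchange sums and expectations to get
$$E\sum_{k<N}A_k=E\Big[\int_{\tau_1}^{\tau_N}(G-a)+h(G(\tau_N))-h(G(\tau_1))\Big].$$
By the estimates above, the right side is $E\int_0^tG-at+o(t)$. ∎

**Proof of Theorem 1.** We apply Lemma 1 to cycles, and write $g$ for the age at the start of a cycle.

If $\delta\le0$, take $h(g)=d_og$ and $a=d_o$. By (1), $A_k=0$ when DOP is selected. When DNP is selected, $E[Y_n^2]/2=d_n/\lambda+E[T^2]/2$ gives
$$A_k=-\delta(g+1/\lambda)+E[T^2]/2>0.$$
So DOP is optimal. DNP is not, since $\bar a_n>d_n\ge d_o$. This agrees with (b), where the factor multiplying $\delta$ is positive.

Now let $\delta>0$. Put $h_n(g)=d_ng$, $h_o(g)=d_og-\delta\theta^*$ and $h=\min\{h_n,h_o\}$. Then $h_n-h=\delta(\theta^*-g)^+$ and $h_o-h=\delta(g-\theta^*)^+$. If scheme $j$ is selected, (1) gives
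$$\begin{aligned}
A_k&=gd_j+\tfrac12E[Y_j^2]-ad_j+E[h(T^{(j)})]-h(g)\\
&=h_j(g)-h(g)+d_j(\bar a_j-a)-E[(h_j-h)(T^{(j)})]\\
&=h_j(g)-h(g)+d_j\big(\Lambda_j(\theta^*)-a\big).
\end{aligned}$$
Take $a=\Lambda_n(\theta^*)=\Lambda_o(\theta^*)$. Then $A_k\ge0$ under every cycle policy, and $A_k=0$ under the stated threshold policy. This policy is therefore optimal, and it is an SMR policy.

DOP is optimal exactly when $\Lambda_o(\theta^*)=\bar a_o$, that is, when $\theta^*\ge t_1$. This means $t_1<\infty$ and $\Lambda_n(t_1)\ge\bar a_o$, or
$$\kappa_n-\delta\ge\delta\,(t_1-E[T])/d_n.$$
Multiplying by $d_n$ gives (a). Likewise DNP is optimal exactly when $\theta^*\le t_0$. This means $\Lambda_o(t_0)\ge\bar a_n$, which is (b). ∎

**Proof of Theorem 2.** Rescale time so that $\lambda=1$. Put
$$\eta=\frac{\delta}{d_o}=1-d_n\gamma,\qquad \alpha(\theta)=\frac{E[(\theta-T)^+]}{d_n},\qquad \beta(\theta)=E[e^{-T}(T-\theta)^+].$$

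*Step 1: a bound free of $E[T^2]$.* Suppose $\varepsilon=\varepsilon(1,T)>0$. By Theorem 1 and its proof, $0<\eta<1$, $t_0<\theta^*<t_1$ and
$$\bar a_{\rm cyc}=\bar a_n-\delta\alpha(\theta^*)=d_o\big(1-\eta\beta(\theta^*)\big).$$
Let $\theta^\circ$ be the unique point where $\alpha=\beta$, and let $\mu$ be their common value. Since $T$ is not constant, $\mu>0$. We claim that $\varepsilon\le\eta\mu$.

If $\theta^*\ge\theta^\circ$, then $\varepsilon\le1-\bar a_{\rm cyc}/\bar a_o=\eta\beta(\theta^*)\le\eta\mu$.

Suppose $\theta^*<\theta^\circ$. On $[0,\infty)$, the function $\alpha$ is convex with $\alpha(0)=0$, and $1-\eta\beta$ is concave and positive. So $\alpha(\theta)/\theta$ is nondecreasing and $(1-\eta\beta(\theta))/\theta$ is nonincreasing. Hence
$$\frac{\varepsilon}{1-\varepsilon}\le\frac{\bar a_n}{\bar a_{\rm cyc}}-1=\frac{\eta\alpha(\theta^*)}{1-\eta\beta(\theta^*)}\le\frac{\eta\mu}{1-\eta\mu},$$
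which proves the claim.

*Step 2: reduction to two points.* Replace $T$ by $x=E[T\mid T\le\theta^\circ]$ on $\{T\le\theta^\circ\}$, and by $y=-\ln E[e^{-T}\mid T>\theta^\circ]$ on $\{T>\theta^\circ\}$.

By Jensen's inequality, neither $E[T]$ nor $\gamma$ increases. The quantity $E[(\theta^\circ-T)^+]$ is unchanged. The quantity $\beta(\theta^\circ)$ does not decrease, because $z\mapsto z(-\ln z-\theta^\circ)$ is concave. Thus none of $\eta$, $\alpha(\theta^\circ)$ and $\beta(\theta^\circ)$ decreases.

Let $m$ be the new mean, $v=y-m$ and $w=m-x$. The points $x$ and $y$ have probabilities $v/(v+w)$ and $w/(v+w)$, so the new value of $\gamma$ is $e^{-m}\Phi$. The inequalities $\alpha(\theta^\circ)\ge\mu$ and $\beta(\theta^\circ)\ge\mu$ become
$$\frac{\theta^\circ-x}{v+w}\ge\mu\,\frac{1+m}{v},\qquad \frac{y-\theta^\circ}{v+w}\ge\mu\,\frac{e^{m+v}}{w}.$$
Adding them gives $\mu\le1/M$. Hence $\varepsilon\le f(m,v,w)$. The same calculation with equalities shows that, for a two-point law, $\alpha$ and $\beta$ cross at height $1/M$.

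*Step 3: sharpness.* Direct evaluation gives $f(2.31,0.39,1.56)=0.02825\ldots$. On the set $\{f\ge1/50\}$ we have $M\le50$, so $v,w\ge1/50$ and $e^{m+v}\le50m$. This set is compact, and $f$ attains its maximum $\varepsilon^*>0.0282$.

Fix a maximizer and its two-point law. Since $m$ may be increased, $\partial_m\ln f\le0$ there. We have $\partial_m\eta=m\gamma$ and $\partial_mM<M$, so
$$\delta=\eta/\gamma>m.$$
Next,
$$\partial_v\Phi=\frac{we^{-v}\,(e^{v+w}-1-v-w)}{(v+w)^2}>0,$$
so $\partial_vf=0$ requires $\partial_vM\le0$. This gives
$$v^2e^v\le w(1+m)e^{-m}\le m(1+m)e^{-m}<2,$$
and thus $v<1$. It follows that $E[T^2]=m^2+vw\le m(1+m)$ and $\kappa_n\le m/2<\delta$.

Let $c=2d_n(\delta-\kappa_n)>0$. Shift the two points up by $1/L$, and replace the resulting variable by $L$ with probability $c/L^2$. As $L\to\infty$, the quantities $d_n,d_o,\alpha,\beta$ converge to their two-point values, while $\kappa_n\to\delta$. Hence $\bar a_n$ and $\bar a_o$ both tend to $d_o$.

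For every $\theta$, monotonicity gives $\bar a_{\rm cyc}\le\max\{\Lambda_n(\theta),\Lambda_o(\theta)\}$. Take for $\theta$ the crossing point of $\alpha$ and $\beta$ under the two-point law. Both terms then tend to $d_o-\delta/M=d_o(1-\varepsilon^*)$. With Step 2, this shows that the supremum is $\varepsilon^*$.

*Step 4: the upper estimate.* By direct integration and Jensen's inequality,
$$\Phi-1=vw\iint_{s,s'\ge0,\ s+s'\le1}e^{sw-s'v}\,ds\,ds'\ \ge\ \frac{vw}{2}\,e^{(w-v)/3}.$$
Put $\zeta=(1+m)e^{-m}$. At the maximizer,
$$1-\zeta\ \ge\ \varepsilon^*\frac{1+m}{v}+\varepsilon^*\frac{e^{m+v}}{w}+\zeta\,\frac{vw}{2}\,e^{(w-v)/3}.$$
Apply the weighted arithmetic–geometric mean inequality with weights $3/8,3/8,1/4$, and then $e^z\ge ez$:
$$(1-\zeta)^8\ge4\Big(\frac{8\varepsilon^*}{3}\Big)^6(1+m)^5e^m\,\frac{e^{7v/3}}{v}\,\frac{e^{2w/3}}{w}
\ge\frac{56e^2}{9}\Big(\frac{8\varepsilon^*}{3}\Big)^6(1+m)^5e^m.$$
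Since $\ln(56e^2/9)>3.828$, we get $6\ln(8\varepsilon^*/3)\le H(m)-3.828$, where
$$H(m)=8\ln\big(1-(1+m)e^{-m}\big)-5\ln(1+m)-m.$$

The derivative
$$H'(m)=\frac{8m}{e^m-1-m}-\frac{6+m}{1+m}$$
has the sign of
$$\frac{8(1+m)}{m(6+m)}-\frac{e^m-1-m}{m^2}.$$
The last expression is strictly decreasing, positive at $2.4$ and negative at $2.5$. So $H$ has its maximum in $[2.4,2.5]$. Both fractions in $H'$ are decreasing, so $H'\le2.52-2.42=0.1$ on this interval. Since $H(2.4)=-11.469\ldots$, we have $H<-11.45$ everywhere. Therefore
$$\varepsilon^*\le\tfrac38\,e^{-15.278/6}<0.0294. \qquad ∎$$

**Proof of Lemma 2.** (a) Let $R=K_\psi/K_\varphi$. Then $RS_\varphi=S_\psi$, and $R'=\lambda(\varphi-\psi)R$ a.e.

For $z=\ell$ take $c(b)=1$, and for $z=q$ take $c(b)=b$. Put
$$Z(b)=\int_b^\infty c\,(1-\varphi)S_\varphi=S_\varphi(b)\big(z(b)-c(b)/\lambda\big).$$
Then, a.e. on $(0,t_1)$,
$$(RZ)'=\lambda(\varphi-\psi)S_\psi z-c\,(1-\psi)S_\psi.$$
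For $z=p$, put $Z(b)=\lambda\int_b^\infty\varphi S_\varphi=S_\varphi(b)(1-p(b))$. Then
$$(RZ)'=-\lambda(\varphi-\psi)S_\psi p-\lambda\psi S_\psi.$$
In each case $R(b)Z(b)\to0$ as $b\uparrow t_1$, because $R(b)S_\varphi(s)\le\bar F(s)$ for $s\ge b$ and $(1+s)\bar F(s)$ is integrable. Integrating over $(0,t_1)$ gives (7). Formula (8) follows because $A(u,\varphi)=0$.

(b) Let $Q=\int_b^\infty(s-b)(1-\varphi(s))S_\varphi(s)\,ds\ge0$. Since $S_\varphi(b)\ell(b)\le\ell_\varphi$,
$$\frac{q(b)}{\ell(b)}-b=\frac{Q}{S_\varphi(b)\ell(b)}\ge\frac{Q}{\ell_\varphi}.$$
On the other hand,
$$\kappa-b=\frac1{\ell_\varphi}\Big(\int(s-b)(1-\varphi(s))S_\varphi(s)\,ds-\frac b\lambda\Big)\le\frac{Q-b/\lambda}{\ell_\varphi}.$$
Subtracting gives $D_2(b)/\ell(b)\ge b/(\lambda\ell_\varphi)>0$. ∎

**Proof of Proposition 1.** If the condition holds, the integrand of (8) is nonnegative a.e., for every $\psi$ and every $u\ge t_0$. Since $u_k\ge t_0$, (5) and (6) show that $\varphi$ is optimal.

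Suppose the condition fails. In an attempt that starts at age $u$, the stated policy uses the rule $\psi^u=1_{\{D(u,\cdot)>0\}}$. By (8) and $S_\psi(b)\ge e^{-\lambda b}\bar F(b)$,
$$-A(u,\psi^u)\ \ge\ \Psi(u):=\lambda\int_0^{t_1}e^{-\lambda b}\bar F(b)\big[(1-\varphi(b))D(u,b)^++\varphi(b)D(u,b)^-\big]\,db\ \ge0.$$
If $\Psi$ vanished at every rational $u>t_0$, the condition would hold, by continuity of $D$ in $u$. So $\Psi$ is positive somewhere in $(t_0,\infty)$. By Fatou's lemma it is lower semicontinuous. Hence $\Psi\ge c>0$ on some interval $J=[j_0,j_1]$ with $t_0<j_0<j_1$.

Given $\mathcal F_k$, the probability that nothing arrives during transfer $k$ and that $T_k+\xi_k\in J$ is
$$\omega=E[e^{-\lambda T};\,T+\xi\in J],$$
which is positive because $P(T<j_0)>0$. On this event $u_{k+1}=s_{k+1}-s_k\in J$.

Each attempt has conditional mean length at most $d_n$. So on average at least $(t-j_1-1/\lambda)/d_n$ attempts start by time $t-j_1$. The expected number of attempts with $s_k\le t$ and $u_k\in J$ is therefore at least $\omega t/d_n-O(1)$. By (5), the AAoI of the stated policy is at most $\bar a(\varphi)-c\,\omega/d_n$. ∎

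**Proof of Theorem 3.** Fix $b$. If $D_1(b)\ge0$, Lemma 2(b) gives $D(u,b)>0$ for all $u\ge t_0$. Then (9) and (10) both say that $\varphi(b)=1$.

If $D_1(b)<0$, then $D(u,b)$ decreases to $-\infty$ as $u$ grows. So (9) holds for all $u\ge t_0$ exactly when $\varphi(b)=0$ and $D(t_0,b)\le0$, which is again (10). Now apply Proposition 1. ∎

**Proof of Theorem 4.** The functions $D_1$ and $D_2$ are right continuous. An inequality in (10) that holds a.e. on $(0,t_1)$ therefore holds on the whole interval.

(a) For $\varphi\equiv1$ we have $p(b)=\gamma(b)$, $\ell(b)=1/\lambda$ and $d=1/(\lambda\gamma)$. Thus $\lambda D_1(b)=1-\gamma(b)/\gamma$, and (10) is (11).

(b) For $\varphi\equiv0$ we have $d=d_n$, $\kappa=\kappa_n$ and
$$p(b)=1,\qquad \ell(b)=\frac1\lambda+r(b),\qquad q(b)=\frac b\lambda+\frac12E[T^2-b^2\mid T>b].$$
Thus $D_1(b)=r(b)-E[T]$, and (10) is (12). Since $D_2>0$, it requires $t_0>0$. Since $q(b)\ge b\,\ell(b)$, it also gives $(b-\kappa_n)\ell(b)\le t_0E[T]$. Hence $t_1\le\kappa_n+\lambda t_0E[T]$.

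(c) Let $\varphi$ be optimal, and consider the subsets
$$B_1=\{D_1\ge0\},\qquad B_0=\{t_0D_1+D_2\le0\}$$
of $(0,t_1)$. They are disjoint by Lemma 2(b), and by Theorem 3 their union has full measure. If $t_0=0$, then $B_0$ is empty and $\varphi$ is DOP.

If $T$ has no atom in $(0,t_1)$, then $D_1$ and $D_2$ are continuous, so both sets are relatively closed. Their union is closed and dense, hence equal to $(0,t_1)$. By connectedness one of them is empty, and (10) shows that $\varphi$ is DOP or DNP.

The strict inequality follows once we show that the minimum over rules is attained. A minimizing sequence has a subsequence $\varphi_i$ that converges weak-$*$ in $L^\infty$ to a rule $\varphi$. Then $K_{\varphi_i}\to K_\varphi$ pointwise and boundedly. For every integrable $g$ it follows that
$$\int gK_{\varphi_i}\to\int gK_\varphi,\qquad \int g\varphi_iK_{\varphi_i}\to\int g\varphi K_\varphi .$$
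Taking $g(b)=\bar F(b)$ and $g(b)=b\bar F(b)$, the three quantities in (2) converge. Since $p_\varphi\ge\gamma>0$, (6) shows that $\varphi$ attains the minimum. ∎

**Proof of Theorem 5.** (a) Charge attempt $k$ with the cost of starting attempt $k+1$. This charge has conditional mean $C_{\psi_k}$. The total charge of the attempts with $s_k\le t$ differs by a bounded amount from the cost paid by time $t$.

So (5) holds for the new objective, with $q_\psi+C_\psi$ in place of $q_\psi$ and with $\kappa=(q_\varphi+C_\varphi)/\ell_\varphi$. Since $C_\psi-C_\varphi=(c_s-c_p)(p_\psi-p_\varphi)$, formula (7) gives (8) with $\tilde D_2$ in place of $D_2$. The proof of Proposition 1 did not use the sign of $D_2$, so it applies unchanged.

(b) Let $\varphi$ be optimal for some pair of costs. The function $S_\varphi D_1$ is locally absolutely continuous on $(0,t_1)$. Using $S_\varphi'=-(\nu+\lambda\varphi)S_\varphi$, we find
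$$(S_\varphi D_1)'=S_\varphi\big((d-1/\lambda)\nu-1\big)\quad\text{a.e.}$$
By assumption, the right side is nonzero a.e. An absolutely continuous function has zero derivative a.e. on its zero set, so $D_1\ne0$ a.e. Letting $u\to\infty$ in the test of part (a) gives $\varphi=1_{\{D_1>0\}}$ a.e.

By (7), every rule $\psi\ne\varphi$ then satisfies
$$\ell_\psi-d\,p_\psi=\lambda\int_0^{t_1}(\varphi-\psi)S_\psi D_1>0.$$
So $\varphi$ is the unique minimizer of $\ell_\psi/p_\psi$. In particular, it does not depend on the costs.

Suppose that $\varphi$ is neither DOP nor DNP. The open sets $\{D_1>0\}$ and $\{D_1<0\}$ are then nonempty, and their relative closures cover $(0,t_1)$. By connectedness the closures share a point $b^\circ$, which can be chosen independently of the costs. At this point $D_1(b^\circ)=0$.

For any costs at which $\varphi$ is optimal, the test at $u=t_0$ and continuity give $t_0D_1+\tilde D_2\ge0$ on the first closure and $t_0D_1+\tilde D_2\le0$ on the second. Hence $\tilde D_2(b^\circ)=0$. Now $\tilde D_2(b^\circ)$ is an affine function of $(c_s,c_p)$, and by Lemma 2(b) it is positive at the origin. Its zero set is therefore empty or a line that misses the origin. ∎
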